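# Computation of Stochastic Nash Equilibrium with Unequal Samples: The Communication Cost of the Bucket Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly monotone stochastic games in which a fixed number of players have private costs and samples of different sizes from one unknown distribution on $[0,1]^d$. Experiments have suggested a "bucket effect": the accuracy of the computed equilibrium is set by the smallest sample size $N$. We determine how much communication is needed to overcome this effect, over all randomized interactive protocols, when some player has order $\epsilon^{-2}$ observations for the target accuracy $\epsilon$. The marginal costs, as functions of the uncertainty, may come from an arbitrary class of bounded Lipschitz functions.

For densities at most 2, $\delta\le1$ and $N\gtrsim\delta^{-(d+1)}$, the number of bits needed for accuracy $\epsilon=\delta/\sqrt N$ is the metric entropy of the class at scale $\delta$ plus $\log(1/\epsilon)$, up to constant factors in the bits and in $\delta$. In the same regime, nonlinear Kolmogorov widths determine, up to logarithmic factors, how these bits can be divided between the poorest player and the others. For arbitrary distributions and every $N\ge0$, we find the trade-off for every class up to logarithmic factors. For $s$ times differentiable marginal costs we find it up to constants: $B\gtrsim\log(1/\epsilon)$ bits raise the effective sample size from $N$ to $(N+B)B^{2s/d}$. The lower bounds rest on a communication bound for linear functionals that holds for every finite set of coefficient vectors.

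**Key words.** Stochastic Nash equilibrium; distributed algorithm; variable sample methods; communication complexity; metric entropy.

# 1 Introduction

In a stochastic Nash equilibrium (SNE) problem, each decision maker minimizes an expected cost that he can evaluate only through a sample. Distributed schemes in the tradition of Li and Başar [14] suit such problems because the players keep their costs private and exchange only tentative decisions. Zhang, Wang and Dong [26] combined these schemes with sample average approximation [25] and with the variable sample methods of Homem-de-Mello [9]. When they gave the players different sampling capabilities, they observed a *bucket effect*. The accuracy of every player's decision was governed by the player with the fewest observations, as the shortest stave governs the water level in a bucket.

The rates of variable sample schemes have since been studied in depth, for example by Lei, Shanbhag, Pang and Sen [13], Lei and Shanbhag [12], and Xiao and Shanbhag [24]. In these schemes every player works from his own observations, and accuracy $\epsilon$ is guaranteed with order $\epsilon^{-2}$ or more observations per player. This leaves open whether the bucket effect belongs to the algorithms or to the problem. All players face the same distribution, so a player with much data knows what a player with little data needs. However, only the latter knows the cost function to which the data must be applied. The question is therefore how many bits they must exchange.

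Communication bounds are known for convex optimization (Tsitsiklis and Luo [21]) and for games played over noisy channels (Nekouei et al. [16]). They are also known for distributed nonparametric estimation [19, 27], where the object to be estimated is public. Closer to our question is the estimation of an inner product between two private vectors. Kremer, Nisan and Ron [11] studied one-way protocols for it. For interactive protocols, the central result is the Gap-Hamming theorem of Chakrabarti and Regev [4], with other proofs in [7, 18, 23], which concerns the full set of sign vectors. Gopalan et al. [6] estimate the mean of a public function under two private distributions, using a debiasing step related to ours. To our knowledge, no earlier result characterizes the interactive complexity for a general class of private functions, or the trade-off with unequal samples in a game.

The main contribution of this paper is such a characterization. Let $N$ be the smallest sample size, and let $\mathcal F$ be the class of Lipschitz functions that describes how marginal costs may depend on the uncertainty $\xi\in[0,1]^d$. We consider strongly monotone games of fixed size in which the largest sample has order at least $\epsilon^{-2}$.

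First, suppose that the density is at most 2, $\delta\le 1$ and $N\gtrsim\delta^{-(d+1)}$. Improving the error from $1/\sqrt N$ to $\epsilon=\delta/\sqrt N$ then takes
$$\text{(metric entropy of }\mathcal F\text{ at a scale of order }\delta)+\log(1/\epsilon)$$
bits, up to a constant factor, for every class $\mathcal F$ (Theorem 5.1). Thus no amount of interaction or randomization does essentially better than having each player describe his marginal cost once. If the poorest player is to disclose less, the others must say more. Theorem 5.2 determines this exchange up to logarithmic factors.

Second, for arbitrary distributions and all $N\geq0$, Theorem 5.3 gives the trade-off for every class up to logarithmic factors. Theorem 5.4 removes these factors for smooth classes. All the lower bounds hold even if only the richest player has to be accurate and he knows the distribution exactly.

The principal new tool is Theorem 4.1. Its proof follows the rectangle strategy of Vidick [23] and Sherstov [18], with the asymmetric counting of Miltersen et al. [15]. We replace their special sets of vectors by an arbitrary set, using a greedy basis [5] and a volume estimate. The upper bounds combine known devices: separation of the main part of an integrand [3], differential quantization [21], and multilevel sampling [8].

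Section 2 describes the model. Section 3 presents the algorithm, and Section 4 the lower bounds. Section 5 derives the trade-offs, and Section 6 concludes. Two lemmas are proved in the appendix.

# 2 Stochastic Nash Equilibrium and Distributed Protocols

## 2.1 Description

There are $M\ge2$ players. Player $i$ chooses $x_i\in X_i=[-1,1]^{m_i}$ to minimize
$$F_i(x_i,x_{-i})=\mathbb E[f_i(x_i,x_{-i},\xi)],$$
where $\xi$ has an unknown distribution $P$ on $\Xi=[0,1]^d$. Each $f_i$ is continuous, and is differentiable in $x_i$. We write
$$m=\sum_i m_i,\qquad X=\prod_iX_i,\qquad g=(\nabla_{x_i}f_i)_{i=1}^M,\qquad G(x)=\mathbb E[g(x,\xi)],$$
and $P\varphi=\int\varphi\,dP$.

Let $\mathcal F$ be a set of functions $\Xi\to[-1,1]$ that are 1-Lipschitz for the $\ell_1$ norm, with $0\in\mathcal F$. It is otherwise arbitrary. Fix $L\ge3$. We consider all games that satisfy the following conditions.

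**(A1)** For every $x\in X$, each coordinate of $g(x,\cdot)$ is a member of $\mathcal F$ plus a constant.

**(A2)** The map $g(\cdot,\xi)$ is $L$-Lipschitz for every $\xi$, and $\langle G(x)-G(x'),x-x'\rangle\ge\|x-x'\|^2$ on $X$.

Such a game has a unique equilibrium $x^*$, which solves the variational inequality for $G$ on $X$. We use two families of distributions: $\mathcal P_2$ consists of those with density at most 2, and $\mathcal P_\infty$ consists of all distributions on $\Xi$.

## 2.2 Protocols

Player $i$ knows $f_i$ and holds $N_i\ge0$ observations from $P$. All observations are independent. The class $\mathcal F$, the constant $L$ and the sample sizes are public. We fix two distinct players, the *poorest* and the *richest*, with sample sizes $N=\min_iN_i$ and $N_{\max}=\max_iN_i$.

In a *protocol*, the players write bits on a public board. The board and a public random seed determine who writes next and when the protocol ends. Each bit depends measurably on the writer's information, the board and random seeds. At the end, player $i$ outputs $\hat x_i$. Rounds and computation are unrestricted, and all bounds on numbers of bits are worst-case bounds.

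**Definition 2.1** *A protocol is $\epsilon$-accurate for $\mathcal P$ if $\mathbb P\{\|\hat x-x^*\|\le\epsilon\}\ge3/4$ for every $P\in\mathcal P$ and every game satisfying (A1) and (A2). We denote by $B_2(\epsilon)$ and $B_\infty(\epsilon)$ the least total number of bits of an $\epsilon$-accurate protocol for $\mathcal P_2$ and $\mathcal P_\infty$, respectively.*

Logarithms are to base 2, and $\lambda=\log(1/\epsilon)$. The letters $c$ and $C$ denote positive constants that depend only on $d$, $m$, $L$ and, where it occurs, the smoothness order $s$. They do not depend on $\mathcal F$, $\epsilon$ or the sample sizes. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large. Throughout, $0<\epsilon\le c$. The upper bounds also need the following condition, which asks one player to have enough data to estimate a bounded mean.

**(A3)** $N_{\max}\ge C\epsilon^{-2}$.

## 2.3 Entropy and widths

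Let $H_2(\gamma)$ be the logarithm of the least number of closed balls of radius $\gamma$ in $L^2(\Xi)$, with centers in $\mathcal F$, that cover $\mathcal F$. Define $H_\infty(\gamma)$ in the same way for the supremum norm. Both vanish for $\gamma\ge1$. The nonlinear Kolmogorov width of Temlyakov [20] is
$$W(n,b)=\inf_{\mathcal E}\ \sup_{\varphi\in\mathcal F}\ \min_{E\in\mathcal E}\operatorname{dist}_{L^2}(\varphi,E),$$
where $\mathcal E$ ranges over families of at most $2^b$ linear subspaces of dimension at most $n$. For $b=0$ it is the usual Kolmogorov width.

For an integer $s\ge1$, let $\mathcal F_s$ consist of the $C^s$ functions whose partial derivatives of orders $0,\dots,s$ are bounded by 1. By [10], $H_\infty(\gamma)\le C\gamma^{-d/s}$ for this class.

# 3 Variable Sample Algorithm with Shared Corrections

## 3.1 The algorithm

We use gradient responses with growing samples. Set
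$$\beta=\sqrt{1-L^{-2}},\quad \nu=\frac{1+\beta}2,\quad \eta_k=\nu^k,\quad \tau_k=\frac{\eta_k}{4\sqrt m},\quad C_1=\frac{2\sqrt m}{\nu-\beta}.$$
Let $K$ be the least integer with $C_1\eta_K\le\epsilon/4$. Then $K\le C\lambda$ and $\eta_K\ge c\epsilon$.

---

**Algorithm 1: Variable Sample Algorithm with Shared Corrections**

**Inputs:** The tolerance $\epsilon$ and an estimation rule for Step 1.

**Initialization:** Set $x[0]=0$. Perform the following steps for $k=0,\dots,K-1$.

**Step 1.** Each player $i$ forms an estimate $\hat G_i[k]$ of his block of $G(x[k])$.

**Step 2.** He projects $x_i[k]-L^{-2}\hat G_i[k]$ onto $X_i$, obtaining $y_i$. He rounds each coordinate of $y_i-x_i[k]$ toward zero to an integer multiple of $\eta_k$, and writes these integers in signed unary notation. Adding the rounded increments to $x[k]$ gives the public point $x[k+1]\in X$.

**Return:** $\hat x=x[K]$.

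---

We call the estimate at iteration $k$ *adequate* if each of its coordinates has root mean square (rms) error at most $4\tau_k$.

**Lemma 3.1** *If the estimates at iterations $0,\dots,k-1$ are adequate, then $(\mathbb E\|x[k]-x^*\|^2)^{1/2}\le C_1\eta_k$. If all $K$ estimates are adequate, then with probability at least $7/8$ we have $\|x[K]-x^*\|\le\epsilon$ and Step 2 uses at most $C\lambda$ bits in total.*

The proof is in the appendix. We abort the algorithm if Step 2 exceeds this budget.

The estimation rules rest on the identity $P\varphi=P\psi+P(\varphi-\psi)$, where $\varphi$ is private and $\psi$ is a published approximation to it. For $\psi\in\mathcal F$, the richest player can average $\psi$ over $\lceil\tau^{-2}\rceil$ observations and write the result to precision $\tau$. We call this a *$\tau$-report*. It has rms error at most $2\tau$ and takes $O(\log(1/\tau))$ bits. Every average below uses fresh observations. In each rule the richest player uses at most $C\epsilon^{-2}$ observations altogether, as (A3) permits.

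## 3.2 A single correction

**Proposition 3.1** *Suppose that (A3) holds, $\delta=\epsilon\sqrt N\le1$ and $N\ge C\delta^{-2}$.*

*(a) $B_2(\epsilon)\le C(H_2(c\delta)+\lambda)$ and $B_\infty(\epsilon)\le C(H_\infty(c\delta)+\lambda)$.*

*(b) If $n\ge1$, $b\geq 0$ and $W(n,b)<c\delta$, there is an $\epsilon$-accurate protocol for $\mathcal P_2$ in which the richest player writes at most $C(b+n\log(n/\epsilon))$ bits and every other player writes at most $C(b+\lambda)$ bits.*

**Proof of Proposition 3.1.** At first, each player averages his block of $g(x[k],\cdot)$ over $\lceil\tau_k^{-2}\rceil$ of his own observations. By (A1), this is adequate. Let $k_1\le K$ be the largest number of such iterations that uses at most $N/2$ observations per player. If $k_1=K$, we are done. Otherwise $\sum_{k\le k_1}\lceil\tau_k^{-2}\rceil>N/2$, and hence $\eta_{k_1}\le C/\sqrt N$.

Put $\bar x=x[k_1]$ and $\gamma=c_0\delta$, with $c_0$ to be chosen. For each coordinate $j$, its owner takes $\varphi_j\in\mathcal F$ such that $g_j(\bar x,\cdot)-\varphi_j$ is constant.

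For (a), he writes the index of a point $\psi_j$ of a public $\gamma$-net that is within $\gamma$ of $\varphi_j$. The net is taken in $L^2$ for $\mathcal P_2$ and in the supremum norm for $\mathcal P_\infty$. In both cases
$$\|\varphi_j-\psi_j\|_{L^2(P)}\le\sqrt2\gamma.\tag{3.1}$$
The richest player answers with a $\tau_K$-report $\hat p_j$ of $P\psi_j$. For $k\ge k_1$, the owner estimates $G_j(x[k])$ by $\hat p_j$ plus the average of $g_j(x[k],\cdot)-\psi_j$ over $n_k$ of his own observations.

Given the past, one term of this average has standard deviation at most $\sqrt2\gamma+L\|x[k]-\bar x\|$. If all earlier estimates are adequate, Lemma 3.1 bounds the rms value of this quantity by
$$\Delta=\sqrt2\gamma+2LC_1\eta_{k_1}.$$
With $n_k=\lceil\Delta^2/\tau_k^2\rceil$, the new estimate has rms error at most $3\tau_k$. By induction, all estimates are adequate. This phase uses at most
$$K+C\frac{\gamma^2+1/N}{\epsilon^2}\le C\log N+Cc_0^2N+C\delta^{-2}$$
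observations per player. This is at most $N/2$ when $c_0$ is small and $N\delta^2$ is large. Counting the indices, the reports and Step 2 proves (a).

For (b), the owner writes the index of a subspace within $\gamma$ of $\varphi_j$. Let $\psi_j$ be the orthogonal projection of $\varphi_j$ onto that subspace. Then (3.1) holds and $\|\psi_j\|_{L^2}\le1$. The richest player averages each element of a public orthonormal basis of the subspace over the same $\lceil2\tau_K^{-2}\rceil$ observations. He writes these averages as multiples of $\tau_K/\sqrt n$.

The owner takes the linear combination that corresponds to $\psi_j$. Its sampling error and its rounding error each have rms value at most $\tau_K$, so it can replace $\hat p_j$. Each unrounded average has expected absolute value at most $\sqrt2$. A self-delimiting binary code therefore uses $Cn\log(n/\epsilon)$ bits in expectation. Aborting at eight times this bound adds at most $1/8$ to the failure probability. ■

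## 3.3 Repeated corrections

If $N$ is very small, the richest player must also supply observations. For smooth costs he can do so at a constant number of bits per observation.

**Lemma 3.2** *Let $\gamma>0$ and let $n$ be a power of 2. Using at most $2n$ observations, the richest player can write a message of $C(n+\gamma^{-d/s})$ bits with the following property. For every fixed $u\in\mathcal F_s-\mathcal F_s$ with $\|u\|_\infty\le\gamma$, the message yields an estimate of $Pu$ with rms error at most $C\gamma/\sqrt n$.*

The proof is in the appendix.

**Proposition 3.2** *Suppose that (A3) holds. Let $0<\gamma\le1$ and $\gamma_k=\gamma\nu^{-(K-k)/2}$. There is a constant $C_2\ge1$ such that, for every $N\ge0$,*
$$B_\infty(\epsilon)\le C\Big(\sum_{k<K}H_\infty(\gamma_k)+\lambda^2+\lambda\big(C_2\gamma^2/\epsilon^2-N\big)_+\Big).\tag{3.2}$$
*If $\mathcal F=\mathcal F_s$, then also*
$$B_\infty(\epsilon)\le C\big(\gamma^{-d/s}+\gamma^2/\epsilon^2+\lambda^2\big).\tag{3.3}$$

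**Proof of Proposition 3.2.** At iteration $k$, the owner of coordinate $j$ decomposes $g_j(x[k],\cdot)$ as a constant plus $\varphi\in\mathcal F$. He publishes a net point $\psi$ with $\|\varphi-\psi\|_\infty\le\gamma_k$, and receives a $\tau_k$-report of $P\psi$. It remains to estimate $P(\varphi-\psi)$ with rms error $2\tau_k$.

He averages $\varphi-\psi$ over $n_k=\lceil\gamma_k^2/\tau_k^2\rceil$ observations. Since $\gamma_k^2/\tau_k^2=16m\gamma^2\eta_K^{-2}\nu^{K-k}$, we have
$$\sum_{k<K}n_k\le K+C_2\gamma^2/\epsilon^2.$$
Once his own observations run out, the richest player publishes the missing ones, each to $\ell_1$ precision $\tau_K/2$, at $C\lambda$ bits apiece. The function $\varphi-\psi$ is 2-Lipschitz, so rounding adds at most $\tau_K$ to the error. The estimates are therefore adequate, and counting bits gives (3.2).

For (3.3), we estimate $P(\varphi-\psi)$ instead by Lemma 3.2, with $\gamma_k$ in place of $\gamma$ and $n$ a sufficiently large power of 2 of order $n_k$. Iteration $k$ then costs $C(\gamma_k^{-d/s}+n_k+\lambda)$ bits in Step 1. Summing the geometric series gives (3.3). ■

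# 4 Lower Bounds for the Bucket Effect

## 4.1 Communication of linear functionals

We use the following theorem of Rudelson and Vershynin [17, Theorem 1.1].

**Property 1.** *There is an absolute constant $C_0$ with the following property. If a random vector has independent coordinates with densities at most 1, then its orthogonal projection onto any $n$-dimensional subspace has density at most $C_0^n$.*

**Theorem 4.1** *Let $Z\in\mathbb R^J$ have independent coordinates with densities at most 1. Let $(v_t)_{t\in T}$ be a finite family in $\mathbb R^J$, and let $t$ be uniform on $T$ and independent of $Z$. Alice holds $Z$ and Bob holds $t$. Suppose that there is a randomized interactive protocol, in which Alice writes at most $B$ bits and Bob at most $b$ bits, after which Bob estimates $\langle Z,v_t\rangle$ within $\sigma>0$ with probability at least $1/2$.*

*Put $r=2^{17}C_0\sigma$. Then there is $S\subseteq T$ with $|S|\ge2^{-b-6}|T|$ such that:*

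*(a) the vectors $v_t$, $t\in S$, lie within $r$ of one subspace of dimension at most $B+3$;*

*(b) every $4r$-separated subfamily of these vectors has at most $2^{16(B+3)}$ members.*

*In particular, if the whole family is $4r$-separated, then $\log|T|\le b+16B+54$.*

For orthogonal vectors, the last assertion is a bound for an index problem. For sign vectors, it is a bound of Gap-Hamming type with a continuous input for Alice. The theorem needs no structure beyond separation.

**Proof of Theorem 4.1.** We first find a large product set on which the protocol often succeeds. Fix the random seeds so that the success probability remains at least $1/2$. The inputs that produce a given transcript form a product set $A\times U$.

A fixed value of $Z$ belongs to the set $A$ of at most $2^b$ transcripts, because Bob's bits then determine the transcript. Hence the probabilities $\mathbb P\{Z\in A\}$ sum to at most $2^b$. The transcripts with $|U|<2^{-b-3}|T|$ thus have total probability at most $1/8$. By the symmetric argument, so do those with $\mathbb P\{Z\in A\}<2^{-B-3}$. Consequently some transcript has
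$$|U|\ge2^{-b-3}|T|,\qquad \mathbb P\{Z\in A\}\ge2^{-B-3},$$
and conditional success probability at least $1/4$.

On this transcript Bob's output is a function $y(t)$. Define
$$S=\big\{t\in U:\ \mathbb P\{|\langle Z,v_t\rangle-y(t)|\le\sigma\mid Z\in A\}\ge1/8\big\}.$$
Then $|S|\ge|U|/8\ge2^{-b-6}|T|$.

Next we choose $t_1,t_2,\dots\in S$ greedily. At step $j$, the vector $v_{t_j}$ maximizes the distance $d_j$ to the span of its predecessors. We stop when all distances are at most $r$. This gives $n\ge0$ vectors with $d_1\ge\dots\ge d_n>r$. Put
$$D=\sum_{j=1}^n\log(d_j/r).$$

Let $E_j$ be the event $|\langle Z,v_{t_j}\rangle-y(t_j)|\le\sigma$. For $I\subseteq\{1,\dots,n\}$, the parallelepiped spanned by the $v_{t_j}$, $j\in I$, has volume at least $\prod_{j\in I}d_j$. By Property 1, the vector $(\langle Z,v_{t_j}\rangle)_{j\in I}$ has density at most $\prod_{j\in I}(C_0/d_j)$. Therefore
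$$\mathbb P\Big\{\bigcap_{j\in I}E_j\Big\}\le\prod_{j\in I}\frac{2C_0\sigma}{d_j}.$$
Expanding the product shows that
$$Y=\prod_{j=1}^n\Big(1+\mathbf 1_{E_j}\frac{d_j}{2C_0\sigma}\Big)$$
satisfies $\mathbb E[Y]\le2^n$. Hence $\mathbb E[Y\mid Z\in A]\le2^{n+B+3}$. Since $d_j/(2C_0\sigma)=2^{16}d_j/r$, the definition of $S$ and Jensen's inequality give
$$\tfrac18(16n+D)\le\mathbb E[\log Y\mid Z\in A]\le n+B+3.$$
Thus
$$n+D/8\le B+3,\tag{4.1}$$
which proves (a).

For (b), the case $n=0$ is immediate, so let $n\ge1$. Let $e_1,\dots,e_n$ be the Gram–Schmidt basis of the chosen vectors. For $t\in S$, write $u_j=\langle v_t,e_j\rangle$. The greedy choice gives $\sum_{j=k}^nu_j^2\le d_k^2$ for every $k$. Dividing by $nd_k^2$ and summing over $k$, we find that $u$ lies in the ellipsoid
$$\sum_{j=1}^n\frac{u_j^2}{a_j^2}\le1,\qquad\text{where}\quad a_j^{-2}=\frac1n\sum_{k=1}^jd_k^{-2}.$$
All $d_k$ exceed $r$, so $a_j\ge r$. Keeping only the terms with $k\ge\lceil j/2\rceil$ gives $a_j\le d_{\lceil j/2\rceil}\sqrt{2n/j}$. Each index occurs at most twice as $\lceil j/2\rceil$, and $n^n/n!\le e^n$. Hence
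$$\prod_{j=1}^n\frac{a_j}r\le(2e)^{n/2}\,2^{2D}.$$

Each $v_t$, $t\in S$, is within $r$ of its projection onto the span. A $4r$-separated subfamily therefore has $2r$-separated projections. The open balls of radius $r$ around these projections are disjoint and lie in the ellipsoid dilated by 2. Comparing volumes, the subfamily has at most
$$2^n(2e)^{n/2}2^{2D}\le2^{3n+2D}$$
members. By (4.1), this is at most $2^{16(B+3)}$. ■

## 4.2 From games to linear functionals

Let $p$ be the poorest player. For a function $u$ that is either a member of $\mathcal F$ or a constant in $[-1,1]$, consider the game
$$f_p=\|x_p\|^2+u(\xi)\,x_{p,1},\qquad f_i=\|x_i\|^2+\frac1M\,x_{i,1}x_{p,1}\quad(i\ne p).\tag{4.2}$$
Here $x_{i,1}$ is the first coordinate of $x_i$. The Jacobian of $g$ is twice the identity plus a matrix of norm at most $1/2$, so (A1) and (A2) hold. The best response map is also a contraction, as assumed in [26]. At the equilibrium,
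$$x^*_{i,1}=\frac{Pu}{4M}\qquad(i\ne p).$$
An $\epsilon$-accurate protocol thus lets the richest player estimate $Pu$ within $4M\epsilon$.

**Lemma 4.1** *Every $\epsilon$-accurate protocol for $\mathcal P_2$ or $\mathcal P_\infty$ uses at least $\lambda/2$ bits.*

**Proof of Lemma 4.1.** Let $P$ be uniform, and let $u$ be a random constant from a grid of spacing $9M\epsilon$ in $[-1,1]$. Fix all seeds and observations so that the success probability remains at least $3/4$. With $B$ bits, the richest player's output takes at most $2^B$ values, and each value succeeds for at most one $u$. Hence $B\ge\lambda-C\ge\lambda/2$. ■

Let $Q_1,\dots,Q_J$ be distributions on $\Xi$. Define
$$v(\varphi)=(Q_1\varphi,\dots,Q_J\varphi),\qquad |v|_J=\|v\|/\sqrt J,\qquad \alpha=\max\{1,\lceil N/J\rceil\}.$$

**Lemma 4.2** *Suppose that $\sum_jw_jQ_j\in\mathcal P$ with probability at least $7/8$ when $w$ is Dirichlet$(\alpha,\dots,\alpha)$. Consider an $\epsilon$-accurate protocol for $\mathcal P\in\{\mathcal P_2,\mathcal P_\infty\}$. There is a constant $C_3$ such that the following hold with $R=C_3\epsilon\sqrt{N+J}$, distances being measured by $|\cdot|_J$.*

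*(a) Suppose that the poorest player writes at most $b$ bits and the others write at most $B$ bits in total. Then every finite nonempty $T\subseteq\mathcal F$ has a subset $S$ with $|S|\ge2^{-b-6}|T|$ such that $v(S)$ lies within $R$ of a subspace of dimension at most $B+C\lambda$.*

*(b) If at most $\bar B$ bits are written in total, every $4R$-separated subset of $v(\mathcal F)$ has at most $2^{C\bar B}$ members.*

**Proof of Lemma 4.2.** Draw $w$ from the Dirichlet distribution and put $P=\sum_jw_jQ_j$. Independently, draw $u$ uniformly from $T$, and run the protocol on (4.2). Generate each observation of the poorest player by drawing a label $j$ according to $w$ and then a point from $Q_j$. Make these labels and points public, and let $n_j$ count the label $j$.

Given this information, $w$ is Dirichlet$(\alpha+n_1,\dots,\alpha+n_J)$. We may therefore write $w=\Gamma/\Gamma_+$, where the $\Gamma_j$ are independent gamma variables with shapes $\alpha+n_j$ and scale 1, and $\Gamma_+=\sum_j\Gamma_j$. By Stirling's inequality, a gamma density with integer shape $k\ge1$ is at most $k^{-1/2}$. Hence $Z=\Gamma/\sqrt\alpha$ has independent coordinates with densities at most 1.

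Let Bob hold $u$ and act as the poorest player. Let Alice hold $Z$ and act as all the other players, generating their observations from $P$. She obtains an estimate $y\in[-1,1]$ of $Pu=\langle w,v(u)\rangle$. It is within $4M\epsilon$ with probability at least $3/4-1/8$.

Put $a=\mathbb E[\Gamma_+]=\alpha J+N$. With probability at least $15/16$ we have $\Gamma_+\le16a$. In that case Alice writes $\Gamma_+y/a$ to precision $\epsilon$, using $C\lambda$ further bits. With overall probability at least $1/2$, Bob then knows $\langle Z,v(u)\rangle$ within
$$\sigma=65Ma\epsilon/\sqrt\alpha.$$
Fix the public labels and points so that this success probability is retained.

Since $a\le2\alpha J$ and $\alpha J\le N+J$, we have $\sigma/\sqrt J\le130M\epsilon\sqrt{N+J}$. Theorem 4.1(a) now gives (a). For (b), apply the last assertion of Theorem 4.1 to any finite separated subset, and use $\bar B\ge\lambda/2$ from Lemma 4.1. ■

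These proofs use only the output of the richest player. They remain valid if all players other than the poorest know $P$. The same is therefore true of every lower bound in the next section.

# 5 Trade-offs between Samples and Communication

## 5.1 Bounded densities

**Theorem 5.1 (Total communication)** *Suppose that (A3) holds, $\delta=\epsilon\sqrt N\le1$ and $N\ge C\delta^{-(d+1)}$. Then, for every class $\mathcal F$,*
$$c\big(H_2(C\delta)+\lambda\big)\le B_2(\epsilon)\le C\big(H_2(c\delta)+\lambda\big).$$

**Proof of Theorem 5.1.** The upper bound is Proposition 3.1(a).

For the lower bound, divide $\Xi$ into $J=\lceil d/\delta\rceil^d$ equal cubes, and let $Q_j$ be uniform on the $j$th cube. The hypothesis on $N$ gives $\alpha\ge C\log(2J)$ and $J\le N$. By Chernoff's bound, $J$ independent gamma variables of shape $\alpha$ all lie in $[0.7\alpha,1.4\alpha]$ with probability at least $7/8$. In that case $w_j\le2/J$ for all $j$, and the mixture belongs to $\mathcal P_2$. Lemma 4.2 therefore applies, with $R\le C\delta$.

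Identify $v(\varphi)$ with the step function of the cell averages of $\varphi$. Then $|\cdot|_J$ is the $L^2$ norm, and $\varphi$ is uniformly within $\delta$ of $v(\varphi)$. Take a maximal $(4R+2\delta)$-separated subset of $\mathcal F$ in $L^2$. It is a net for $\mathcal F$, and its image under $v$ is $4R$-separated. Lemma 4.2(b) gives $H_2(C\delta)\le CB_2(\epsilon)$. Lemma 4.1 supplies the term $\lambda$. ■

The next result describes what happens when the poorest player limits how much he says about his cost.

**Theorem 5.2 (Division of communication)** *Under the hypotheses of Theorem 5.1, the following hold for $\mathcal P_2$ and every class $\mathcal F$.*

*(a) If there is an $\epsilon$-accurate protocol in which the poorest player writes at most $b$ bits and the others write at most $B$ bits in total, then*
$$W(B+C\lambda,\ b+C\lambda)\le C\delta.$$

*(b) If $n\ge1$, $b\ge0$ and $W(n,b)<c\delta$, there is an $\epsilon$-accurate protocol in which the poorest player writes at most $C(b+\lambda)$ bits and the others write at most $C(b+n\log(n/\epsilon))$ bits in total.*

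**Proof of Theorem 5.2.** Part (b) follows from Proposition 3.1(b).

For (a), use the cubes from the preceding proof, and let $T$ be a minimal $\delta$-net of $\mathcal F$ in $L^2$. Rounding values on a grid shows that $\log|T|\le C\delta^{-d}\log(2/\delta)$. Apply Lemma 4.2(a) to $T$, remove the resulting subset, and repeat with the remainder. Each step removes a fraction at least $2^{-b-6}$. Since $\delta\ge\epsilon$, the number of steps is at most
$$1+2^{b+6}\ln|T|\le2^{b+C\lambda}.$$
Each step gives a subspace of step functions of dimension at most $B+C\lambda$. Every member of $\mathcal F$ is within $2\delta+R\le C\delta$ of one of these subspaces. ■

## 5.2 Arbitrary distributions and sample sizes

We say that $\mathcal F$ *$\gamma$-shatters* the points $\xi_1,\dots,\xi_J$ if there are levels $r_1,\dots,r_J$ with the following property. For every $e\in\{-1,1\}^J$, some $\varphi\in\mathcal F$ satisfies $e_j(\varphi(\xi_j)-r_j)\ge\gamma$ for all $j$.

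**Lemma 5.1** *Let $B=B_\infty(\epsilon)<\infty$. There is a constant $C_4\ge1$ such that $\mathcal F$ does not $\gamma_0$-shatter any set of $\lceil C_4B\rceil$ points, where $\gamma_0=C\epsilon\sqrt{N+B}$.*

**Proof of Lemma 5.1.** Suppose that $J=\lceil C_4B\rceil\ge8$ points are $\gamma_0$-shattered, and let $Q_j$ be the corresponding point masses. By the Varshamov–Gilbert bound [22, Lemma 2.9], there are at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$. The corresponding vectors $v(\varphi)$ are $\gamma_0/\sqrt2$-separated in $|\cdot|_J$. Choose $C_4$ so that $2^{J/8}$ exceeds the bound in Lemma 4.2(b). Then choose the constant in $\gamma_0$ so that $\gamma_0/\sqrt2\ge4R$. This contradicts Lemma 4.2(b). ■

We also need a covering theorem of Alon et al. [1], in the form that follows from [2, Theorem 12.8].

**Property 2.** *Let $0<\gamma\le1$. Suppose that a class of functions from a $q$-point set to $[-1,1]$ $\gamma$-shatters no set of more than $V$ points. Then it can be covered by $2^{C(V+1)\log^2(2q/\gamma)}$ supremum-norm balls of radius $4\gamma$, where $C$ is absolute.*

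Define
$$\Phi(\epsilon)=\inf_{\gamma>0}\Big\{H_\infty(\gamma)+\big(\gamma^2/\epsilon^2-N\big)_+\Big\}.$$
The first term is the cost of describing a marginal cost to accuracy $\gamma$. The second is the number of observations that the poorest player then lacks.

**Theorem 5.3 (General trade-off)** *Under (A3), for every class $\mathcal F$ and every $N\ge0$,*
$$c\lambda^{-2}\,\Phi(C\epsilon)\le B_\infty(\epsilon)\le C\lambda\big(\Phi(c\epsilon)+\lambda\big).$$

**Proof of Theorem 5.3.** The infimum may be restricted to $\gamma\le1$. The upper bound then follows from (3.2), because $H_\infty(\gamma_k)\le H_\infty(\gamma)$ and $K\le C\lambda$.

For the lower bound, take $B$ and $\gamma_0\ge\epsilon$ from Lemma 5.1. We claim that
$$H_\infty(10\gamma_0)\le CB\lambda^2.$$
This is trivial if $\gamma_0\ge1/10$. Otherwise, choose a grid of at most $(C/\gamma_0)^d$ points that comes within $\ell_1$ distance $\gamma_0$ of every point of $\Xi$. Apply Property 2 to the restriction of $\mathcal F$ to this grid. Moving the centers into $\mathcal F$ doubles the radius, and passing from the grid to $\Xi$ adds $2\gamma_0$. This proves the claim.

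Now choose $C'$ so that $10\gamma_0=C'\epsilon\sqrt{N+B}$. Taking $\gamma=10\gamma_0$ in the definition of $\Phi$ gives $\Phi(C'\epsilon)\le CB\lambda^2+B$. ■

**Theorem 5.4 (Smooth costs)** *Let $\mathcal F=\mathcal F_s$. Under (A3), for every $N\ge0$, the quantity $B_\infty(\epsilon)$ lies between constant multiples of*
$$\log(1/\epsilon)+\min\Big\{(\epsilon^2N)^{-d/(2s)},\ \epsilon^{-2d/(2s+d)}\Big\},$$
*where the first entry is infinite if $N=0$.*

**Proof of Theorem 5.4.** Write $B=B_\infty(\epsilon)$. Divide $\Xi$ into $k^d$ equal cubes, and place a smooth bump of either sign in each. This shows that $\mathcal F_s$ $ck^{-s}$-shatters the $k^d$ centers. Take the least $k$ with $k^d\ge\lceil C_4B\rceil$. Lemma 5.1 then gives
$$B^{-2s/d}\le C\epsilon^2(N+B).$$
Distinguishing the cases $N\ge B$ and $N<B$, and using Lemma 4.1, we obtain the lower bound.

For the upper bound, (3.3) with $\gamma=\epsilon^{2s/(2s+d)}$ gives $B\le C\epsilon^{-2d/(2s+d)}$. It remains to show that $B\le C(\delta^{-d/s}+\lambda)$ when $N\ge1$, where $\delta=\epsilon\sqrt N$. If $\delta>1$, the poorest player discards observations until $1/2\le\delta\le1$. We may thus assume that $\delta\le1$.

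If $N\ge C\delta^{-2}$, the claim is Proposition 3.1(a). Otherwise $\delta^2\le C\epsilon$, and so $\lambda^2\le C\delta^{-d/s}$. The claim then follows from (3.2) with $\gamma=\delta/\sqrt{C_2}$, since $\sum_kH_\infty(\gamma_k)\le C\gamma^{-d/s}$. ■

## 5.3 Consequences for variable sample schemes

Theorem 5.4 says that, up to constants and under (A3), accuracy $\epsilon$ is attainable with $B$ bits exactly when
$$B\gtrsim\log(1/\epsilon)\qquad\text{and}\qquad(N+B)\,B^{2s/d}\gtrsim\epsilon^{-2}.$$
A linearly convergent scheme that exchanges decisions rounded to $O(\lambda)$ bits uses $O(\lambda^2)$ bits in total. With this budget, the poorest player needs at least $c\epsilon^{-2}\lambda^{-4s/d}$ observations, whatever the messages encode. For the class $\mathcal F_s$, the bucket effect is therefore unavoidable for such schemes, up to a logarithmic factor.

The conclusion is different when marginal costs are affine in $\xi$, as in the market model of [26, Section 4.1]. For a bounded affine class, $H_\infty(\gamma)\le C\log(2/\gamma)$ for $\gamma\le1$. Theorem 5.3 then shows that, under (A3), $O(\lambda^2)$ bits suffice even when a player has no observations at all.

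Finally, smooth costs need not be disclosed. Piecewise polynomial approximation gives $W(n,0)\le Cn^{-s/d}$ for $\mathcal F_s$. In the regime of Theorem 5.1, Proposition 3.1(b) thus yields a protocol in which the richest player writes $O(\delta^{-d/s}\lambda)$ bits and all other players write only their tentative decisions.

# 6 Conclusion

We have shown that, for strongly monotone games of fixed size, the bucket effect is governed by the complexity of the class of private costs. With bounded densities and a sufficiently large smallest sample, metric entropy determines the total communication needed to overcome it, and nonlinear widths determine who must supply that communication. For arbitrary distributions and sample sizes, we obtained the trade-off up to logarithmic factors for every Lipschitz class, and up to constants for the smooth classes.

Two questions remain open. Our constants depend on the number of players and on the dimensions, and it would be useful to know the sharp dependence when many small samples must be pooled. We have also assumed that the players follow the protocol, whereas a player with much data may have an incentive to distort his reports.

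# Appendix

**Proof of Lemma 3.1.** By (A2), the map that projects $x-L^{-2}G(x)$ onto $X$ is a contraction with modulus $\beta$ and fixed point $x^*$. An adequate estimate has rms error at most $\eta_k$ in the Euclidean norm, and rounding adds at most $\sqrt m\,\eta_k$. Hence $\rho_k=(\mathbb E\|x[k]-x^*\|^2)^{1/2}$ satisfies
$$\rho_{k+1}\le\beta\rho_k+2\sqrt m\,\eta_k.$$
Since $\rho_0\le\sqrt m\le C_1$ and $\beta C_1+2\sqrt m=\nu C_1$, induction gives $\rho_k\le C_1\eta_k$.

In particular $\rho_K\le\epsilon/4$, so the final error exceeds $\epsilon$ with probability at most $1/16$. Moreover, $\mathbb E\|x[k+1]-x[k]\|\le2C_1\eta_k$, so each execution of Step 2 uses at most $C$ bits in expectation. By Markov's inequality, the total exceeds $16CK$ with probability at most $1/16$. ■

**Proof of Lemma 3.2.** Let $h$ be the largest number of the form $2^{-j}$ that is at most $\min\{1,\gamma^{1/s}\}$. The Landau–Kolmogorov inequality on segments of length $h$ bounds every first partial derivative of $u$ by
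$$C\big(h^{-1}\|u\|_\infty+h^{s-1}\big)\le C\gamma/h.\tag{A.1}$$
Let $\pi_\ell\xi$ be the center of the dyadic cube of side $h2^{-\ell}$ that contains $\xi$. For $\ell=0,\dots,\log n$, the richest player takes $n_\ell=n2^{-\ell}$ fresh observations and writes the multiset of their images under $\pi_\ell$.

The estimate is the level-zero average of $u(\pi_0\xi)$ plus, for each $\ell\ge1$, the level-$\ell$ average of $u(\pi_\ell\xi)-u(\pi_{\ell-1}\xi)$. It can be computed because $\pi_\ell\xi$ determines $\pi_{\ell-1}\xi$. By (A.1), its bias is at most $C\gamma/n$, and its variance is at most
$$C\sum_\ell\frac{\gamma^24^{-\ell}}{n2^{-\ell}}\le\frac{C\gamma^2}n.$$

Put $q=h^{-d}\le C(1+\gamma^{-d/s})$. The number of possible multisets at level $\ell$ is at most $\binom{n_\ell+q2^{\ell d}}{n_\ell}$. Its logarithm is at most
$$n2^{-\ell}\big(\log e+(d+1)\ell+\log(1+q/n)\big).$$
Rounding up and summing over $\ell$ gives at most $C(n+q)$ bits. ■
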